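# Random Binary Masks Approach the Dimension Limit of Snapshot Compressive Imaging for Linear Scene Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A snapshot compressive imaging (SCI) system compresses $B$ frames of $n$ pixels into $n$ measurements, so it can determine at most $n$ dimensions of a linear family of scenes. Existing guarantees for binary masks stay far below this limit. We show that random binary masks approach it as $B$ grows. Consider any linear scene model, fixed before the mask, in which the scenes supported on any $s$ voxels span at most $\kappa s/B$ dimensions, where $\kappa\le1$. We prove that, for every $n$, i.i.d. Bernoulli($p$) masks lose in expectation at most a fraction $(5/\sqrt{\min(p,1-p)B})^{1/\kappa}$ of its dimensions. For integer $1/\kappa$, under mild size and divisibility conditions, this worst-case bound is sharp up to the constant 5, and no binary mask improves on Bernoulli(1/2) beyond that constant. For models invariant under cyclic shifts of the frames, Bernoulli(1/2) masks capture on average a fraction $1-O(B^{-1/2})$ of the dimensions captured by the best real-valued mask. We also treat Markov masks. For incoherent models we allow noise, at a cost that decays only logarithmically in the signal-to-noise ratio, and for $\kappa<1$ we allow the model to be an unknown member of an exponentially large family.

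## I. Introduction

A snapshot compressive imaging (SCI) camera multiplies each of $B$ frames by a mask and records the sum on a detector with $n$ pixels. The frames may be spectral bands [2] or instants of a video [3]; see [4] for a survey. In hardware the masks are usually binary.

The first general recovery guarantee, due to Jalali and Yuan [5], assumed Gaussian masks. Zhao and Jalali [1] extended it to i.i.d. and Markov binary masks, and asked how the statistics of a binary mask govern performance. Their bounds are informative when the whole data cube can be described by much less than one *bit* per detector pixel. This excludes even a single incompressible photograph moving across the field of view.

The natural limit is much higher. Each pixel records a real number, and in dense compressed sensing each measurement can supply one real degree of freedom [8]. At high resolution, the questions of [1] therefore take the following form.

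**Question 1.** Can random binary masks use all $n$ degrees of freedom of the detector? If not, how many are lost, and can a better binary mask avoid the loss?

**Question 2.** How does the loss depend on the density of the mask and on dependence within and across frames?

We answer these questions for linear scene models with no spatial stationarity assumption. The relevant parameter is the *load* $\kappa$, the largest local number of degrees of freedom per pixel. Our contributions are the following.

1. For every model of load at most $\kappa\le 1$, Bernoulli(1/2) masks lose in expectation at most a fraction $(C/\sqrt B)^{1/\kappa}$ of the dimensions. For integer $1/\kappa$ and suitable $n$, every binary mask loses $(c/\sqrt B)^{1/\kappa}$ on some such model.
2. For i.i.d. masks and any invertible $n\times n$ matrices $\Phi_i$, the expected corank of $\sum_i\mathbf D_i\Phi_i$ is $O(n/\sqrt{p(1-p)B})$. This is a matrix version of the Erdős–Littlewood–Offord theorem.
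3. At every fixed $\kappa<1$, each fixed bounded scene close to one of $2^{o(n\log B)}$ $\kappa$-incoherent affine models is recovered from Bernoulli(1/2) masks with vanishing expected error as $B\to\infty$. This requires noise and model error to be smaller than every power of $1/B$.
4. For both Markov models of [1], with transition probabilities at most $1/2$, the worst-case loss at load one tends to zero exactly when $qB\to\infty$, where $q$ is the smaller transition probability.

### A. Related work

The journal version [6] of [1] works in the same low-rate regime. For untrained networks with $k$ parameters, the bound of [7] requires $k\ll n/B^2$. Restricted isometry results for block diagonal matrices [9] assume centered entries and polylogarithmic oversampling. These works cover models and forms of stability that ours do not, but none approaches one degree of freedom per pixel.

For Gaussian masks, the noiseless linear problem concerns the generic rank of a symbolic matrix. It is settled by theorems of Rado [10] and Lovász [11]; see [12] for a related use in communications. Binary masks are not generic. For fair coins, the Schwartz–Zippel lemma with multiplicities [13] guarantees only half of the generic rank, however large $B$ is. Erdős's inequality [14] is a standard tool for the rank of matrices with independent entries, as in [15]. Here each row is instead a random combination of its own arbitrary list of vectors.

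Our proof borrows several known devices: Lindeberg replacement, the entropy form of Brascamp–Lieb inequalities [16], a count of skipped elements in the spirit of the sampling lemma of [17], differentiation in an erasure probability as in the area theorem [18], and cross-validation [19]. The main new step is to compare a binary mask with a continuous mask on a random set of frames of random density.

### B. Notations

We write $[n]=\{1,\dots,n\}$. A voxel is a pair $e=(i,j)$ of a frame $i\in[B]$ and a pixel $j\in[n]$, and $B\ge2$. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. The letters $C,c$ denote positive absolute constants whose values may change. A maximum over the empty set is zero.

### C. Outline

Section II defines the models and the loss. Section III introduces codes with real coefficients and their decoder. Section IV states the results, Section V proves them, and Section VI concludes. The Appendix collects the classical theorems that we use.

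## II. Problem statement

The scene is $\mathbf x=(x_{ij})\in\mathbb R^{nB}$, with frames $\mathbf x_1,\dots,\mathbf x_B$. As in [1], the measurement is
$$
\mathbf y=\mathbf H\mathbf x+\mathbf z=\sum_{i=1}^B\mathbf D_i\mathbf x_i+\mathbf z,\qquad \mathbf D_i=\operatorname{diag}(D_{i1},\dots,D_{in}),
$$
where $D_{ij}\in\{0,1\}$. Pixel $j$ has mask vector $\mathbf d_j=(D_{1j},\dots,D_{Bj})$. Note that $\mathbf H\mathbf H^T\preceq B\mathbf I$.

A *linear model* is a subspace $\mathcal V\subset\mathbb R^{nB}$ of dimension $k\ge1$ that does not depend on the realization of the mask. Let the columns of $\mathbf A$ be an orthonormal basis of $\mathcal V$, and let $\mathbf a_e\in\mathbb R^k$ be the row of $\mathbf A$ at voxel $e$. Then $\mathbf M=\mathbf H\mathbf A$ has rows $\mathbf m_j=\sum_iD_{ij}\mathbf a_{ij}$.

For a set $\mathcal S$ of voxels, let $\mathcal V_{\mathcal S}$ be the space of scenes in $\mathcal V$ supported in $\mathcal S$. The *load* of $\mathcal V$ is the least $\kappa$ such that
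$$
\dim\mathcal V_{\mathcal S}\le \kappa|\mathcal S|/B\quad\text{for all }\mathcal S. \tag{1}
$$
In particular $k\le\kappa n$. We call $\mathcal V$ *$\kappa$-incoherent* if $\|\mathbf a_e\|^2\le\kappa/B$ for all $e$. This implies (1), because $\dim\mathcal V_{\mathcal S}\le\sum_{e\in\mathcal S}\|\mathbf a_e\|^2$. Here are three examples.

- *Linear dynamics.* Let $\mathbf x_i=\Phi_i\mathbf f$, where the image $\mathbf f\in\mathbb R^n$ is arbitrary and each $\Phi_i$ is invertible. The load is one.
- *Moving textures.* Let the $\Phi_i$ be arbitrary permutations of the pixels, and let $\mathbf f$ use a fixed conjugate-symmetric set of $\kappa n$ spatial frequencies. The model is $\kappa$-incoherent.
- *Arbitrary spectra.* The scenes whose space-time Fourier transform lies in a fixed conjugate-symmetric set of size $\kappa n$ form a $\kappa$-incoherent model.

We measure performance by
$$
\operatorname{loss}(\mathcal V)=\frac1k\mathbb E\dim(\mathcal V\cap\ker\mathbf H),\qquad
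\operatorname{mmse}(\mathcal V,\lambda)=\frac1k\mathbb E\operatorname{tr}(\mathbf I+\lambda\mathbf M^T\mathbf M)^{-1}.
$$
The second quantity is the normalized minimum mean squared error when $\mathbf x$ is a standard Gaussian vector in $\mathcal V$ and $\mathbf z\sim\mathcal N(0,\lambda^{-1}\mathbf I)$. Ridge regression attains it, and it decreases to $\operatorname{loss}(\mathcal V)$ as $\lambda\to\infty$.

For a given mask distribution, let $\mathcal L(\kappa)$ be the supremum of the loss over models of load at most $\kappa$. Every mask has loss at least $1-n/k$. Gaussian masks have $\mathcal L(1)=0$ (see the Appendix). Load one is therefore the benchmark for binary masks.

## III. Compression-based SCI recovery with real coefficients

The model is often unknown, for instance because the motion is unknown. A *hybrid code* of rate $R$ is a list of at most $2^R$ affine spaces $\mathbf c_\omega+\mathcal V_\omega$, with $\|\mathbf c_\omega\|_\infty\le\rho/2$ and orthonormal bases $\mathbf A_\omega$. The rate counts the index $\omega$ but not the real coefficients. We allow $\mathcal V_\omega=\{0\}$, which gives ordinary codebooks as in [1].

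Our decoder has an integer parameter $F\ge4$ and a real parameter $\lambda\ge3$.

1. Assign each pixel independently and uniformly to one of $F$ folds. Draw $\theta$ uniformly from $[1-2/F,1-1/F]$.
2. For each fold, form a training set $\mathcal U$ by keeping each pixel outside the fold independently with probability $\theta/(1-1/F)$. For each $\omega$, let $\mathbf x^\omega=\mathbf c_\omega+\mathbf A_\omega\boldsymbol\xi$, where $\boldsymbol\xi$ minimizes
$$
\lambda^{-1}\|\boldsymbol\xi\|^2+\sum_{j\in\mathcal U}\big(y_j-(\mathbf H(\mathbf c_\omega+\mathbf A_\omega\boldsymbol\xi))_j\big)^2. \tag{2}
$$
3. A pixel $j$ of the fold *passes* for $\omega$ if $|y_j-(\mathbf H\mathbf x^\omega)_j|<\rho\lambda^{-1/4}/2$. On the fold, let $\hat{\mathbf x}$ equal a candidate with the most passing pixels, clipped to $[-\rho/2,\rho/2]$.

For $\lambda=\infty$, we use the minimum-norm least squares solution, and passing means equality.

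## IV. Characterization of the effect of masks

### A. General binary masks

Our upper bounds depend on the mask through one parameter. For $\beta\in(0,1]$, put
$$
\psi(s)=(1+\beta s)^{-1/2},\qquad \epsilon=\frac5{\sqrt{\beta B}} .
$$
A random binary mask is *$\beta$-spread* if, for every pixel $j$, vector $\mathbf v\in\mathbb R^B$, and numbers $a\in\mathbb R$ and $t>0$,
$$
\mathbb P\big(a<\langle\mathbf d_j,\mathbf v\rangle<a+t\ \big|\ \mathbf d_1,\dots,\mathbf d_{j-1}\big)\le\psi\big(\#\{i:|v_i|\ge t\}\big). \tag{3}
$$
It is *strongly $\beta$-spread* if (3) holds conditionally on all the other pixels. We show below that all three mask models of [1] have these properties.

**Theorem 1.** *Let the mask be $\beta$-spread and let $\mathcal V$ have load at most $\kappa\in(0,1]$. Then*
$$
\operatorname{loss}(\mathcal V)\le\epsilon^{1/\kappa}.
$$
*If $\mathcal V$ is $\kappa$-incoherent, then for every $\lambda\ge3$,*
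$$
\operatorname{mmse}(\mathcal V,\lambda)\le\epsilon^{1/\kappa}+C\,\frac nk\,\frac{\log(B\log\lambda)}{\log\lambda}.
$$

The first bound does not involve $n$, and it applies even when $k=n$.

**Corollary 1.** *For a $\beta$-spread mask and any fixed invertible $\Phi_1,\dots,\Phi_B\in\mathbb R^{n\times n}$,*
$$
\mathbb E\operatorname{corank}\Big(\sum_{i=1}^B\mathbf D_i\Phi_i\Big)\le\frac{5n}{\sqrt{\beta B}}.
$$

For $n=1$ and fair coins this is Erdős's bound on the probability of a zero sum, up to the constant. The next corollary needs no load assumption and limits what mask optimization can gain.

**Corollary 2.** *Let $\mathcal V$ be invariant under cyclic shifts of the frames. Let $k^*$ be the largest rank of $\mathbf H\mathbf A$ over all real-valued masks, including those designed for $\mathcal V$. Then every $\beta$-spread mask satisfies $\mathbb E\operatorname{rank}(\mathbf H\mathbf A)\ge(1-\epsilon)k^*$.*

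Below load one, we can handle arbitrary bounded scenes and an unknown model.

**Theorem 2.** *Let the mask be strongly $\beta$-spread, and let $0<\kappa<1$, $4\le F\le1/\epsilon$ and $\lambda\ge3$. Fix a hybrid code of rate $R$ whose spaces are $\kappa$-incoherent. Fix $\mathbf x$ with $\|\mathbf x\|_\infty\le\rho/2$, at squared distance at most $\delta$ from one of its affine spaces, and fix $\mathbf z$. Suppose that*
$$
\frac{\delta}{nB}+\frac{\|\mathbf z\|^2}n\le\frac{\rho^2}\lambda .
$$
*Then both $\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2/(nB\rho^2)$ and the expected fraction of voxels with error at least $\rho\lambda^{-1/4}$ are at most*
$$
C\left[\Big(\frac3F\Big)^{1/\kappa-1}+\frac{F\log(B\log\lambda)}{\log\lambda}+\frac{\epsilon+FR/n}{\log\big(2+FR/(n\epsilon)\big)}\right]. \tag{4}
$$
*If $\delta=0$ and $\mathbf z=0$, it suffices that each space has load at most $\kappa$. With $\lambda=\infty$, the expected fraction of voxels not recovered exactly is then bounded by (4) without its middle term.*

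**Corollary 3.** *In Theorem 2, fix $\kappa<1$. If $\beta B\to\infty$, $R=o(n\log(\beta B))$ and $\log\lambda/\log B\to\infty$, then the errors tend to zero for a suitable choice of $F$.*

Thus $\kappa n$ real coefficients and any fixed number of extra bits per pixel can share one snapshot. Some loss is unavoidable, however the binary mask is designed.

**Theorem 3.** *Let $\ell\ge1$ be an integer and let $n\ge8\ell$ be divisible by $2\ell$. Every binary mask, deterministic or random with arbitrary dependence, satisfies $\mathcal L(1/\ell)\ge(c/\sqrt B)^\ell$.*

### B. i.i.d. Bernoulli masks

**Theorem 4.** *Let the entries be i.i.d. $\operatorname{Bern}(p)$, with $0<p<1$, and put $q=\min(p,1-p)$. The mask is strongly $q$-spread. If $B$ is even and $\ell$ divides $n$, then*
$$
\Big(\frac c{\sqrt{1+qB}}\Big)^\ell\le\mathcal L(1/\ell)\le\Big(\frac C{\sqrt{1+qB}}\Big)^\ell. \tag{5}
$$
*Suppose in addition that $p=1/2$, $4$ divides $B$, $n\ge B$ and $\lambda\ge3$. Then the supremum of $\operatorname{mmse}(\mathcal V,\lambda)$ over $1$-incoherent models of dimension $n$ is within constant factors of*
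$$
\min\Big\{1,\ \frac1{\sqrt B}+\frac{\log B}{\log\lambda}\Big\}. \tag{6}
$$

By Theorem 3, every fixed $p\in(0,1)$ gives the best order of loss among all binary masks. Our constants do not separate $p=1/2$ from the somewhat smaller densities favored in [1]. By (6), the logarithmic dependence on the noise level is real at full load.

### C. Binary Markov masks: in-frame dependence

In both Markov models, we use a stationary chain that moves from 0 to 1 with probability $q_0$ and from 1 to 0 with probability $q_1$. We assume $0<q_0,q_1\le1/2$ and put $q=\min(q_0,q_1)$.

**Theorem 5.** *Let $(D_{i1},\dots,D_{in})$, $i\in[B]$, be independent copies of the chain. The mask is $q$-spread and strongly $q^2$-spread. For even $n$,*
$$
\tfrac12(1-2q)^B\le\mathcal L(1)\le\frac5{\sqrt{qB}} .
$$
*Hence, as $B\to\infty$ with $n$ even, $\mathcal L(1)\to0$ if and only if $qB\to\infty$.*

The in-frame bound of [1] involves a contraction coefficient that tends to one with $B$ for any fixed dependent chain. Theorem 5 shows that the loss of such a chain nevertheless tends to zero.

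### D. Binary Markov masks: out-of-frame dependence

**Theorem 6.** *Let $\mathbf d_1,\dots,\mathbf d_n$ be independent copies of the chain. The mask is strongly $q/6$-spread. If $B$ is even and $\ell$ divides $n$, then (5) holds with $q=\min(q_0,q_1)$.*

These results do not extend to an aperture translated along a line, where $D_{ij}$ depends only on $i+j$. Let $B$ be even and $n\ge B/2$. The first $B/2$ pixels all see the aperture positions $B/2+1,\dots,B+1$. On these pixels put $x_{ij}=\phi(i+j)$ when $i+j$ is such a position, where $\phi$ is affine, and set all other voxels to zero. This two-dimensional model has load at most $8/B$. Its $B/2$ measurements coincide, so every aperture loses at least half of it.

## V. Proofs

### A. A log-determinant bound

An *information set* is a set $\mathcal I$ of $k$ voxels with $\det\mathbf A_{\mathcal I}\neq0$. By Lemma 1 of the Appendix, a model of load at most $\kappa$ has a random information set with $\mathbb P(e\in\mathcal I)\le\kappa/B$ for every $e$. Put
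$$
\Lambda=-\mathbb E\log\det(\mathbf A_{\mathcal I})^2\in[0,\infty).
$$
If the model is $\kappa$-incoherent with $\kappa\le1$, the same lemma lets us take $\Lambda\le n(1+\log B)$.

For $\mathcal U\subset[n]$, define
$$
\mathbf G_{\mathcal U}=\Big(\lambda^{-1}\mathbf I+\sum_{j\in\mathcal U}\mathbf m_j\mathbf m_j^T\Big)^{-1}.
$$
Adding a pixel $j\notin\mathcal U$ decreases $\log\det\mathbf G_{\mathcal U}$ by $\log(1+\mathbf m_j^T\mathbf G_{\mathcal U}\mathbf m_j)$. Now let $\mathcal U$ contain each pixel independently with probability $\theta$, independently of the mask, and put $\Gamma(\theta)=\mathbb E\log\det\mathbf G_{\mathcal U}$. Differentiating this polynomial gives
$$
-\Gamma'(\theta)=\sum_j\mathbb E\log\big(1+\mathbf m_j^T\mathbf G_{\mathcal U\setminus j}\mathbf m_j\big). \tag{7}
$$

**Proposition 1.** *Let the mask be $\beta$-spread with $\epsilon\le1$, and let the load be at most $\kappa\le1$. For $\lambda\ge3$ and $\theta\in[0,1]$,*
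$$
\Gamma(\theta)\le k(1-\theta+\epsilon)^{1/\kappa}\log\lambda+\Lambda+Cn\log(B\log\lambda).
$$

We first replace the binary mask by a continuous mask that opens a random set of frames. An entropy argument then bounds the log-determinant by the excess uncertainty of a typical frame over the open ones. Only a few frames have such an excess, and this yields a differential inequality in $\theta$.

*Step 1: a random set of frames.* Draw $\zeta\sim\mathcal N(0,1)$ and put $\tau=1-\exp(-\beta\zeta^2/2)$. Given $\tau$, let $\mathcal T\subset[B]$ contain each frame independently with probability $\tau$. The probability that $\mathcal T$ misses $s$ given frames is
$$
\mathbb E\exp(-\beta s\zeta^2/2)=\psi(s). \tag{8}
$$
We claim that, for $0\le s\le B$,
$$
\frac sB\le(1+\epsilon)(1-\psi(s)),\qquad
\frac1B\,\mathbb E\min\Big\{s,\frac{2(1-\tau)}\tau\Big\}\le\epsilon(1-\psi(s)). \tag{9}
$$
The first inequality follows from the concavity of $1-\psi$ and from $\psi(B)\le\epsilon/5$.

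For the second, note that $(1-\tau)/\tau\le2/(\beta\zeta^2)$. The expectation is therefore at most $s$, and also at most
$$
\frac1{\sqrt{2\pi}}\int_{\mathbb R}\min\Big\{s,\frac4{\beta u^2}\Big\}du=\frac8{\sqrt{2\pi}}\sqrt{s/\beta}\le3.2\sqrt{B/\beta}.
$$
If $\beta s\ge8$, then $1-\psi(s)\ge2/3$, and the claim follows from $\epsilon B=5\sqrt{B/\beta}$. If $\beta s<8$, concavity gives $1-\psi(s)\ge\beta s/12$, and the claim follows from $\epsilon\beta B\ge25$.

*Step 2: replacing the mask.* Let $\mathcal T_1,\dots,\mathcal T_n$ be copies of $\mathcal T$, and let the $g_{ij}$ be uniform on $[-1,1]$. All of these are independent of each other, of $\mathcal U$ and of the mask. Put
$$
\tilde{\mathbf m}_j=\sum_{i\in\mathcal T_j}g_{ij}\mathbf a_{ij},
$$
and define $\tilde\Gamma$ from these rows in the same way as $\Gamma$.

Fix vectors $\mathbf v_1,\dots,\mathbf v_B$. There is a vector $\mathbf u$ with $\|\mathbf u\|\le1$ and $|\langle\mathbf u,\mathbf v_i\rangle|\ge\|\mathbf v_i\|/B$ for all $i$. Indeed, following Bang [20], take a signed sum of the normalized nonzero $\mathbf v_i$ with the largest norm. Flipping one sign cannot increase the norm, so the sum has inner product at least one with each signed summand. Divide it by $B$.

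Apply (3) to the numbers $\langle\mathbf u,\mathbf v_i\rangle$ and use (8). For every $r>0$, conditionally on the earlier pixels,
$$
\mathbb P\Big(\Big\|\sum_iD_{ij}\mathbf v_i\Big\|<\frac r{2B}\Big)\le\psi(\#\{i:\|\mathbf v_i\|\ge r\})=\mathbb P\Big(\max_{i\in\mathcal T_j}\|\mathbf v_i\|<r\Big).
$$
Also $\|\sum_{i\in\mathcal T_j}g_{ij}\mathbf v_i\|\le B\max_{i\in\mathcal T_j}\|\mathbf v_i\|$. Under the same conditioning, it follows that
$$
\mathbb E\log\Big(1+\Big\|\sum_iD_{ij}\mathbf v_i\Big\|^2\Big)\ge\mathbb E\log\Big(1+\Big\|\sum_{i\in\mathcal T_j}g_{ij}\mathbf v_i\Big\|^2\Big)-\log(4B^4).
$$
Replace $\mathbf m_j$ by $\tilde{\mathbf m}_j$ in the order $j=n,n-1,\dots,1$. At step $j$, the current matrix $\mathbf G_{\mathcal U\setminus j}$ depends on the mask only through the earlier pixels. We may therefore use the last display with $\mathbf v_i=\mathbf G_{\mathcal U\setminus j}^{1/2}\mathbf a_{ij}$. Summing over the steps gives
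$$
\Gamma(\theta)\le\tilde\Gamma(\theta)+n\log(4B^4). \tag{10}
$$
In Steps 3–5, the matrices $\mathbf G$ are built from the new rows.

*Step 3: an entropy bound.* Condition on $\mathcal U$ and on all the sets $\mathcal T_j$. Given $\mathbf g=(g_{ij})$, draw $\boldsymbol\xi\sim\mathcal N(0,\mathbf G_{\mathcal U})$. Put
$$
X_e=\langle\mathbf a_e,\boldsymbol\xi\rangle,\qquad\sigma_e^2=\mathbf a_e^T\mathbf G_{\mathcal U}\mathbf a_e\le\lambda .
$$
The eigenvalues of $\mathbf G_{\mathcal U}$ lie in $[(1+B)^{-1},\lambda]$, so the differential entropies below are finite. The vectors $\mathbf g_j=(g_{ij})_i$ are independent, and hence
$$
\tfrac12\mathbb E\log\det\mathbf G_{\mathcal U}\le h(\boldsymbol\xi\mid\mathbf g)\le h(\boldsymbol\xi)-\sum_{j\in\mathcal U}I(\boldsymbol\xi;\mathbf g_j). \tag{11}
$$

For every information set, subadditivity gives
$$
h(\boldsymbol\xi)\le\sum_{e\in\mathcal I}h(X_e)-\log|\det\mathbf A_{\mathcal I}| .
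$$
Compare the law of $X_e$ with the density proportional to $(1+u^2)^{-1/2}\exp(-u^2/\lambda)$, whose normalizing constant is at most $4\log\lambda$. Nonnegativity of relative entropy and Jensen's inequality give
$$
h(X_e)\le\tfrac12\mathbb E\log(1+\sigma_e^2)+1+\log(4\log\lambda).
$$
Averaging over $\mathcal I$ and using $k\le n$, we obtain
$$
2h(\boldsymbol\xi)\le\frac\kappa B\sum_e\mathbb E\log(1+\sigma_e^2)+\Lambda+Cn(1+\log\log\lambda). \tag{12}
$$

Next fix $j\in\mathcal U$ and let $X^*=\max_{i\in\mathcal T_j}|X_{ij}|$. We have $\mathbb E\langle\tilde{\mathbf m}_j,\boldsymbol\xi\rangle^2=\mathbb E\,\tilde{\mathbf m}_j^T\mathbf G_{\mathcal U}\tilde{\mathbf m}_j\le1$. Let $\mathbf g'$ be an independent copy of $\mathbf g_j$. Given $\boldsymbol\xi$ with $X^*>0$, the sum $\sum_{i\in\mathcal T_j}g'_iX_{ij}$ has density at most $1/(2X^*)$. Thus, for every $\boldsymbol\xi$,
$$
\mathbb E_{\mathbf g'}\exp\Big(-\Big(\sum_{i\in\mathcal T_j}g'_iX_{ij}\Big)^2\Big)\le\min\{1,1/X^*\}\le\sqrt{\frac2{1+X^{*2}}}.
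$$
Apply the inequality $D(P\|Q)\ge\mathbb E_P\phi-\log\mathbb E_Q\exp\phi$, where $P$ is the law of $\mathbf g_j$ given $\boldsymbol\xi$, $Q$ is its marginal law, and $\phi=-\langle\tilde{\mathbf m}_j,\boldsymbol\xi\rangle^2$. This gives
$$
2I(\boldsymbol\xi;\mathbf g_j)\ge\mathbb E\log(1+X^{*2})-C\ge\mathbb E\log\Big(1+\max_{i\in\mathcal T_j}\sigma_{ij}^2\Big)-C. \tag{13}
$$
For the last step, condition on $\mathbf g$, keep only the Gaussian coordinate of largest variance, and use $1+\sigma^2u^2\ge(1+\sigma^2)\min(1,u^2)$.

Combine (11)–(13), use $\kappa\le1$, and remove the conditioning. The result is
$$
\tilde\Gamma(\theta)\le\kappa\sum_j\mathbb E\Delta_j+\Lambda+Cn(1+\log\log\lambda), \tag{14}
$$
where
$$
\Delta_j=\frac1B\sum_{i=1}^B\log(1+\sigma_{ij}^2)-\mathbf 1_{\{j\in\mathcal U\}}\log\Big(1+\max_{i\in\mathcal T_j}\sigma_{ij}^2\Big).
$$

*Step 4: two open frames control most of the others.* Fix $j$, and condition on $\mathcal U\setminus j$ and on the other rows. Put $\mathbf v_i=\mathbf G_{\mathcal U\setminus j}^{1/2}\mathbf a_{ij}$ and $s(t)=\#\{i:\|\mathbf v_i\|^2>t\}$. By (8),
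$$
L_j:=\mathbb E\log\Big(1+\max_{i\in\mathcal T_j}\|\mathbf v_i\|^2\Big)=\int_0^\infty\frac{1-\psi(s(t))}{1+t}\,dt .
$$
If $j\notin\mathcal U$, then $\sigma_{ij}=\|\mathbf v_i\|$, and (9) gives
$$
\Delta_j=\int_0^\infty\frac{s(t)}{B(1+t)}\,dt\le(1+\epsilon)L_j. \tag{15}
$$

Suppose that $j\in\mathcal U$, and put $\mathbf w=\sum_{i\in\mathcal T_j}g_{ij}\mathbf v_i$. By the Sherman–Morrison formula, $\sigma_{ij}=\|\mathbf v_i\|_*$, where
$$
\|\mathbf v\|_*^2=\|\mathbf v\|^2-\frac{\langle\mathbf v,\mathbf w\rangle^2}{1+\|\mathbf w\|^2}.
$$
This norm is at most the Euclidean norm, and the two agree on $\mathbf w^\perp$.

Inspect the frames in decreasing order of $\|\mathbf v_i\|$ until a frame $a\in\mathcal T_j$ is found. Then inspect the remaining frames in decreasing order of $r_i=\operatorname{dist}(\mathbf v_i,\mathbb R\mathbf v_a)$ until a second frame $b\in\mathcal T_j$ is found. Break ties by index, and stop if the frames run out. Call a frame *skipped* if it was inspected and is not in $\mathcal T_j$. Given $\tau$, each inspection is a fresh $\operatorname{Bern}(\tau)$ trial. The conditional mean number of skipped frames is therefore at most $2(1-\tau)/\tau$.

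We claim that every frame $i$ that is not skipped satisfies
$$
\sigma_{ij}\le3\max_{i'\in\mathcal T_j}\sigma_{i'j}. \tag{16}
$$
This is clear for $i\in\mathcal T_j$. Otherwise $i$ was never inspected, so $a$ and $b$ both exist, $\|\mathbf v_i\|\le\|\mathbf v_a\|$, and $r_i\le r_b$. Projecting $\mathbf v_i$ on $\mathbb R\mathbf v_a$ gives
$$
\|\mathbf v_i\|_*\le\|\mathbf v_a\|_*+r_b .
$$
Choose a combination $\mathbf v=\alpha\mathbf v_a+\alpha'\mathbf v_b$ orthogonal to $\mathbf w$, with $\max(|\alpha|,|\alpha'|)=1$. Since $\|\mathbf v_a\|\ge\|\mathbf v_b\|$, we have $\operatorname{dist}(\mathbf v_a,\mathbb R\mathbf v_b)\ge r_b$. Whichever coefficient has modulus one, it follows that
$$
r_b\le\|\mathbf v\|=\|\mathbf v\|_*\le\|\mathbf v_a\|_*+\|\mathbf v_b\|_* .
$$
This proves (16).

Consequently $\Delta_j\le\log9+B^{-1}\sum_{i\text{ skipped}}\log(1+\|\mathbf v_i\|^2)$. At most $s(t)$ skipped frames have $\|\mathbf v_i\|^2>t$. Given $j\in\mathcal U$, the second part of (9) now yields
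$$
\mathbb E\Delta_j\le\log9+\frac1B\int_0^\infty\mathbb E\min\Big\{s(t),\frac{2(1-\tau)}\tau\Big\}\frac{dt}{1+t}\le\log9+\epsilon L_j. \tag{17}
$$
Weight (15) by $1-\theta$ and (17) by $\theta$, and remove the conditioning:
$$
\mathbb E\Delta_j\le(1-\theta+\epsilon)\,\mathbb EL_j+\log9. \tag{18}
$$

*Step 5: a differential inequality.* If $a$ exists and $\mathbf v_a\ne0$, projecting $\mathbf w$ on $\mathbf v_a$ gives $\|\mathbf w\|\ge\|\mathbf v_a\|\,|g_{aj}+u|$, where $u$ does not depend on $g_{aj}$. For every real $u$,
$$
\mathbb E\log\min\{1,(g_{aj}+u)^2\}\ge\tfrac12\int_{-1}^1\log t^2\,dt=-2.
$$
Hence $\mathbb E\log(1+\|\mathbf w\|^2)\ge\mathbb EL_j-2$. By (7) for the new rows, $\sum_j\mathbb EL_j\le-\tilde\Gamma'(\theta)+2n$. Together with (14) and (18), this gives
$$
\tilde\Gamma(\theta)\le-\kappa(1-\theta+\epsilon)\tilde\Gamma'(\theta)+K,\qquad K=\Lambda+Cn(1+\log\log\lambda).
$$
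Thus $(\tilde\Gamma(\theta)-K)(1-\theta+\epsilon)^{-1/\kappa}$ is nonincreasing. Its value at zero is at most $\tilde\Gamma(0)=k\log\lambda$. Combining this with (10) proves Proposition 1. ∎

### B. Proof of Theorem 1 and Corollaries 1 and 2

The theorem is trivial if $\epsilon>1$, so assume $\epsilon\le1$. As $\lambda\to\infty$, the ratio $\log\det\mathbf G_{\mathcal U}/\log\lambda$ tends to $k-\operatorname{rank}\{\mathbf m_j:j\in\mathcal U\}$. There are finitely many masks and sets $\mathcal U$, so Proposition 1 gives
$$
\Gamma_\infty(\theta):=k-\mathbb E\operatorname{rank}\{\mathbf m_j:j\in\mathcal U\}\le k(1-\theta+\epsilon)^{1/\kappa}. \tag{19}
$$
Taking $\theta=1$ bounds the loss.

Let $\mu\in[0,B]$ be an eigenvalue of $\mathbf M^T\mathbf M$. Since $\log(1+\lambda\mu)$ is convex in $\log\lambda$,
$$
\frac{\log\lambda}{1+\lambda\mu}\le\log\frac\lambda{1+\lambda\mu}+\log(1+\mu).
$$
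Summing over the eigenvalues gives $k\operatorname{mmse}(\mathcal V,\lambda)\log\lambda\le\Gamma(1)+k\log(1+B)$. Proposition 1 with $\Lambda\le n(1+\log B)$ completes the proof of Theorem 1.

For Corollary 1, take $\mathcal V=\{(\Phi_1\mathbf f,\dots,\Phi_B\mathbf f):\mathbf f\in\mathbb R^n\}$. Each frame is an information set. Choosing a frame uniformly shows, by Lemma 1, that the load is at most one.

For Corollary 2, we may assume $k^*\ge1$. Take $k^*$ pixels whose rows are independent under an optimal real mask. Expanding their exterior product shows that there is one voxel in each of these pixels such that the corresponding $\mathbf a_e$ are independent. The $B$ cyclic shifts of this voxel set are disjoint. By invariance, the scenes of $\mathcal V$ vanishing on any one of them form a subspace of codimension $k^*$.

A generic $k^*$-dimensional subspace $\mathcal V'\subset\mathcal V$ meets each of these $B$ subspaces only at zero. It then has $B$ disjoint information sets, so its load is at most one. Apply Theorem 1 to $\mathcal V'$. ∎

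### C. Proof of Theorem 2 and Corollary 3

*The correct candidate rarely fails.* Let $\omega^*$ index an affine space within squared distance $\delta$ of $\mathbf x$. Use the notation of Section V-A for $\mathcal V_{\omega^*}$, with $\Gamma=0$ if this space is zero. Let $Q(\mathcal U)\ge0$ be the minimum of (2) for $\omega^*$. Evaluating (2) at the coefficients of the orthogonal projection of $\mathbf x$ gives
$$
Q(\mathcal U)\le nB\rho^2/\lambda+2B\delta+2\|\mathbf z\|^2\le3nB^2\rho^2/\lambda. \tag{20}
$$
For $j\notin\mathcal U$, completing the square gives
$$
Q(\mathcal U\cup j)-Q(\mathcal U)=\frac{(y_j-(\mathbf H\mathbf x^{\omega^*})_j)^2}{1+\mathbf m_j^T\mathbf G_{\mathcal U}\mathbf m_j}.
$$
If $j$ fails, then either the denominator is at least $\lambda^{1/4}$ or the increment is at least $\rho^2\lambda^{-3/4}/4$. Hence
$$
\mathbf 1_{\{j\text{ fails}\}}\le\frac{4\log(1+\mathbf m_j^T\mathbf G_{\mathcal U}\mathbf m_j)}{\log\lambda}+\frac{4\lambda^{3/4}}{\rho^2}\big(Q(\mathcal U\cup j)-Q(\mathcal U)\big).
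$$

Given $\theta$, the training set used for pixel $j$ contains each other pixel independently with probability $\theta$. After summing over $j$ and taking expectations, both terms become derivatives in $\theta$, as in (7). Average over $\theta$ and use (20). The total number $N$ of pixels that fail for $\omega^*$ satisfies
$$
\mathbb EN\le\frac{4F}{\log\lambda}\big[\Gamma(1-2/F)-\Gamma(1-1/F)\big]+12FnB^2\lambda^{-1/4}.
$$
We may assume $\lambda\ge B^{16}$, since otherwise (4) exceeds one for a suitable $C$. Then $B^2\lambda^{-1/4}\le8/\log\lambda$. Also $\Gamma\ge-n\log(1+B)$ and $\epsilon\le1/F$. Proposition 1 now gives
$$
\frac{\mathbb EN}n\le12\Big(\frac3F\Big)^{1/\kappa-1}+\frac{CF\log(B\log\lambda)}{\log\lambda}. \tag{21}
$$

*Passing pixels hide few errors.* Fix a fold $\mathcal F$. Condition on the decoder's random choices and on the masks outside $\mathcal F$. All candidates for this fold are then fixed. Let $s_{\omega j}$ be the number of frames in which $\mathbf x^\omega$ has error at least $\rho\lambda^{-1/4}$ at pixel $j$, and put
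$$
W_\omega=\sum_{j\in\mathcal F}\frac{s_{\omega j}}B\,\mathbf 1_{\{j\text{ passes for }\omega\}}.
$$
Given all other pixels, $j$ passes with probability at most $\psi(s_{\omega j})$. For $0\le s\le B$ and $\mu>0$, we have $(s/B)\psi(s)\le\epsilon$ and $\exp(\mu s/B)-1\le(s/B)(\exp\mu-1)$. Conditioning successively on the pixels of the fold gives
$$
\log\mathbb E\exp(\mu W_\omega)\le|\mathcal F|\,\epsilon\,(\exp\mu-1).
$$
Summing the exponential moments over $\omega$ and using Jensen's inequality,
$$
\mathbb E\max_\omega W_\omega\le\frac{R+|\mathcal F|\,\epsilon\,(\exp\mu-1)}{\mu}.
$$
Choose $\exp\mu=2+FR/(n\epsilon)$. The sum of these bounds over the folds is $(2FR+n\epsilon)/\mu$.

On each fold, the selected candidate fails no more often than $\omega^*$. The expected fraction of voxels with error at least $\rho\lambda^{-1/4}$ is therefore at most $\mathbb EN/n+(2FR/n+\epsilon)/\mu$. With (21), this gives (4). Clipping does not increase any error and bounds each one by $\rho$. The remaining voxels add at most $\lambda^{-1/2}$ to the normalized squared error, which (4) absorbs.

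*The noiseless case.* Here $\omega^*$ can fail at $j$ only if $\mathbf m_j$ lies outside the span of the training rows. The same differentiation and (19) give $\mathbb EN\le F\,\Gamma_\infty(1-2/F)\le3n(3/F)^{1/\kappa-1}$. Let $s_{\omega j}$ count all incorrect voxels at pixel $j$, and apply (3) with small enough $t$. The rest of the proof is unchanged.

For Corollary 3, first fix $F$. The middle term of (4) tends to zero. The last term is at most $C\sqrt\epsilon$ if $FR/n\le\sqrt\epsilon$, and at most $2(\epsilon+FR/n)/\log(1/\epsilon)$ otherwise, so it also tends to zero. Now let $F\to\infty$ slowly enough. ∎

### D. Proof of Theorem 3

We construct two random models. Each is spanned by $n/\ell$ vectors with disjoint supports of size $\ell B$, so each has load $1/\ell$.

In the first model, split the pixels at random into groups of size $\ell$. Each group supports one vector, whose entries are independent and uniform on $\{\pm1,\pm2\}$.

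In the second, split the pixels at random into groups of size $2\ell$. In $\ell$ pixels of each group, color a random set of $\lfloor B/2\rfloor$ frames red. In the other $\ell$ pixels, color a random set of $\lceil B/2\rceil$ frames red. Color the remaining voxels blue. Each group supports the indicator vectors of its two colors.

Fix a binary mask, and call a pixel *single* if exactly one of its frames is open. If a set contains at least half of the pixels, a random group of size $r\le2\ell$ lies in that set with probability at least $4^{-r}$.

Suppose that at least half of the pixels are not single. A sum of $s\ne1$ independent uniform elements of $\{\pm1,\pm2\}$ vanishes with probability at least $c/\sqrt{1+s}$. Indeed, the probability is positive for every such $s$, and the lattice local limit theorem applies for large $s$. Each basis vector of the first model therefore lies in $\ker\mathbf H$ with probability at least $(c/\sqrt B)^\ell$.

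Suppose instead that at least half of the pixels are single. A basis vector of the second model lies in $\ker\mathbf H$ if all $2\ell$ of its pixels are single and open a frame of the other color. This has probability at least $12^{-2\ell}$.

Choose one of the two models by a fair coin. For every mask, the expected lost fraction is at least $(c/\sqrt B)^\ell$. Averaging over the mask shows that some fixed model has at least this loss. ∎

### E. Proof of Theorem 4

*Spread.* For $N\sim\operatorname{Bin}(s,\alpha)$, Jensen's inequality gives
$$
\big(\mathbb E(1+N)^{-1/2}\big)^2\le\mathbb E\frac1{1+N}=\int_0^1(1-\alpha u)^s\,du\le\frac1{1+\alpha s/2}. \tag{22}
$$
The last step uses $(1-\exp(-t))/t\le1/(1+t/2)$ for $t>0$.

Suppose that the entries of $\mathbf d_j$ are independent, with means in $[q,1-q]$. Each can be generated by using a fair coin with probability $2q$ and another coin otherwise. Among the $s$ indices with $|v_i|\ge t$, the number of fair coins is $\operatorname{Bin}(s,2q)$. Condition on everything except the outcomes of these fair coins, and apply Theorem A and (22). This gives (3) with $\beta=q$. The pixels are independent, so the mask is strongly spread. Theorem 1 and the bound $\mathcal L\le1$ give the upper bound in (5).

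*Lower bound on the loss.* If $X,X'$ are i.i.d. integer variables, the Chebyshev and Cauchy–Schwarz inequalities give
$$
\mathbb P(X=X')\ge c/\sqrt{1+\operatorname{Var}X}. \tag{23}
$$
Split the pixels into groups of size $\ell$, and let each group support the single vector $x_{ij}=(-1)^i$. The load is $1/\ell$. Each measurement of this vector is a difference of two independent $\operatorname{Bin}(B/2,p)$ variables. By (23) and independence, the vector is lost with probability at least $(c/\sqrt{1+qB})^\ell$.

*Noise.* The upper bound in (6) follows from Theorem 1. If $\log\lambda\le B$, use $\log(B\log\lambda)\le2\log B$. Otherwise the noise term is already $O(B^{-1/2})$.

The model above with $\ell=1$ is $1$-incoherent and gives the lower bound $c/\sqrt B$. We may therefore assume that $B$ exceeds a large constant and that $\log\lambda\le\sqrt B\log B$. Put $J=1+\lceil2\log\lambda/\log B\rceil$, so that $2J\le B\le n$.

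Take $\lfloor n/(2J)\rfloor$ disjoint cycles of length $2J$. Vertices are coefficients and edges are pixels. Mark a root on each cycle. An edge displays the coefficient of its endpoint nearer the root in the first $B/2$ frames, multiplied by $(-1)^i/\sqrt B$. It displays the coefficient of its other endpoint in the remaining frames, multiplied by $1/\sqrt B$. Give each unused pixel its own static coefficient. This model is $1$-incoherent and has dimension $n$.

An edge measures $(\alpha f_{\rm near}+\alpha'f_{\rm far})/\sqrt B$. All these weights are independent, $\mathbb E\alpha^2=B/8$, and $\alpha'\sim\operatorname{Bin}(B/2,1/2)$. By Hoeffding's inequality, all $\alpha'$ on a given cycle are at least $B/8$ with probability at least $1-2J\exp(-B/16)\ge1/2$. Condition on this event.

Set $f=1$ at the root and $f=0$ at the opposite vertex. At the other vertices of the cycle, set $f_{\rm far}=-\alpha f_{\rm near}/\alpha'$. Only the two edges at the opposite vertex can have nonzero measurements, so
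$$
\mathbb E\|\mathbf M\mathbf f\|^2\le\tfrac14(8/B)^{J-1}\le\frac1{4\lambda},\qquad\|\mathbf f\|\ge1 .
$$
With unconditional probability at least $3/8$, the cycle's block of $\mathbf M^T\mathbf M$ thus has an eigenvalue at most $1/\lambda$. It then contributes at least $1/2$ to $\operatorname{tr}(\mathbf I+\lambda\mathbf M^T\mathbf M)^{-1}$. Hence $\operatorname{mmse}\ge c/J\ge c\min\{1,\log B/\log\lambda\}$. ∎

### F. Proof of Theorem 5

Given the earlier pixels, the entries of $\mathbf d_j$ are independent with means in $[q,1-q]$. Given all other pixels, they are still independent. The conditional probability of each value is then at least a product of two transition probabilities, and so at least $q^2$; at the first pixel, use reversibility. The spread argument of Section V-E gives both spread claims, and Theorem 1 gives the upper bound.

For the lower bound, split the pixels into adjacent pairs. On each pair, let both pixels display the same arbitrary affine function of the frame index. A nonzero scene on a pair has at least $2(B-1)\ge B$ nonzero voxels, and the pair's two-dimensional space has support of size $2B$. The load is therefore one. The two mask vectors agree with probability
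$$
\Big(1-\frac{2q_0q_1}{q_0+q_1}\Big)^B\ge(1-2q)^B,
$$
and in that case at least one of the two dimensions is lost. ∎

### G. Proof of Theorem 6

Fix a pixel, drop its index, and extend its chain to times $0$ and $B+1$. One parity class contains at least half of the $s$ indices with $|v_i|\ge t$. Given the chain at the times of the other parity, the entries in this class are independent.

If $D_{i-1}\ne D_{i+1}$, the conditional odds of $D_i=1$ are $(1-q_1)/(1-q_0)\in[1/2,2]$. Such an entry can be generated by a fair coin with probability $2/3$. Given the past, the two-step chain changes state with probability at least $q(2-q_0-q_1)\ge q$. The number of fair coins among the $s$ indices therefore stochastically dominates $\operatorname{Bin}(\lceil s/2\rceil,2q/3)$. Theorem A and (22) give (3) with $\beta=q/6$. Independence of the pixels gives the strong version, and Theorem 1 gives the upper bound in (5).

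For the lower bound, use the alternating model of Section V-E. Write $B=2B'$. Then
$$
\sum_{i=1}^B(-1)^iD_i=X-X',\qquad X=\sum_{i=1}^{B'}(-1)^iD_i,\quad X'=\sum_{i=1}^{B'}(-1)^iD_{B+1-i}.
$$
Put $p=q_0/(q_0+q_1)$ and $\alpha=1-q_0-q_1\in[0,1)$. We have $|\mathbb EX|\le1$ and
$$
\operatorname{Var}X=p(1-p)\sum_{i,i'\le B'}(-\alpha)^{|i-i'|}\le p(1-p)\big(B'(1-\alpha)+1\big)\le qB+1 .
$$
With probability at least $1/4$, both $D_{B'}$ and $D_{B'+1}$ equal a fixed most likely state. Given this event, $X$ and $X'$ are i.i.d. by reversibility and the Markov property, and their second moment is at most $4(qB+2)$. By (23), $\mathbb P(X=X')\ge c/\sqrt{1+qB}$. The $\ell$ pixels of a group are independent, which gives the lower bound in (5). ∎

## VI. Conclusion

For linear scene models of load at most one, random binary masks lose a vanishing fraction of the dimensions as the number of frames grows. At full load the worst-case loss of Bernoulli(1/2) masks has order $B^{-1/2}$, and no binary design improves this order. Markov dependence leaves the limit unchanged as long as the correlation length $1/q$ is small compared with $B$.

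The bounds describe the large-$B$ regime and are nontrivial only for $\beta B>25$. We have not determined the best constants, the exact rate for in-frame Markov masks, or the best dependence on noise below full load. The decoder of Section III also searches over all $2^R$ models.

## Appendix: Classical results

**Theorem A** (Erdős [14]). *Let $|v_1|,\dots,|v_s|\ge t>0$, and let the $D_i$ be independent fair coins in $\{0,1\}$. Then $\sum_iD_iv_i$ lies in any given open interval of length $t$ with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le(1+s)^{-1/2}$.*

**Theorem B** (Edmonds [21]). *Let $(\mathbf a_e)$ be a finite family of vectors and let $u\ge0$. Among random linearly independent subfamilies $\mathcal I$ with $\mathbb P(e\in\mathcal I)\le u$ for all $e$, the maximum of $\mathbb E|\mathcal I|$ equals*
$$
\min_{\mathcal S}\big(\operatorname{rank}\{\mathbf a_e:e\notin\mathcal S\}+u|\mathcal S|\big).
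$$

**Theorem C** (Rado [10], defect form). *Let $\mathcal E_1,\dots,\mathcal E_n$ be finite nonempty sets of vectors. The largest rank of a selection of one vector from each set equals*
$$
\min_{\mathcal P\subset[n]}\Big(\operatorname{rank}\bigcup_{j\notin\mathcal P}\mathcal E_j+|\mathcal P|\Big).
$$

In our setting, $\operatorname{rank}\{\mathbf a_e:e\notin\mathcal S\}=k-\dim\mathcal V_{\mathcal S}$. At load at most one, Theorem C therefore gives a mask with $\operatorname{rank}\mathbf M=k$. Some $k\times k$ minor of $\mathbf M$ is then a nonzero polynomial in the mask entries, so Gaussian masks have zero loss.

**Lemma 1.** *A model has load at most $\kappa$ if and only if it has a random information set with $\mathbb P(e\in\mathcal I)\le\kappa/B$ for all $e$. If the model is $\kappa$-incoherent with $\kappa\le1$, this set can be chosen with $\Lambda\le n(1+\log B)$.*

*Proof.* If (1) holds, the minimum in Theorem B with $u=\kappa/B$ equals $k$, which gives the required set. Conversely, every information set satisfies $\dim\mathcal V_{\mathcal S}\le|\mathcal I\cap\mathcal S|$, and taking expectations gives (1).

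For an incoherent model, choose $\mathcal I$ with probability $\det(\mathbf A_{\mathcal I})^2$. By the Cauchy–Binet formula, these numbers sum to one, and
$$
\mathbb P(e\notin\mathcal I)=\det(\mathbf I-\mathbf a_e\mathbf a_e^T)=1-\|\mathbf a_e\|^2 .
$$
For this choice, $\Lambda$ is the Shannon entropy of $\mathcal I$. By subadditivity it is at most $nB$ times the entropy of $\operatorname{Bern}(1/B)$, which is at most $n(1+\log B)$. ∎
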